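\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Rigidity of the Time-Changed Erlang Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an Erlang queue whose arrivals and potential phase completions are time-changed by the inverses of the two components of a bivariate subordinator. The components are strictly increasing and otherwise arbitrary. We show that, unless the two clocks coincide, the limiting probabilities of all non-empty states are the same as for independent clocks, and they vanish if a component has infinite mean. If the service component has infinite mean, the waiting times are tight if and only if the clocks coincide and the traffic intensity is less than one. Limit theorems for the queue length are obtained when both components are attracted to the same stable subordinator and, jointly, their difference has a stable limit of smaller order. In particular, let two mixed stable clocks with indices $\alpha_2<\alpha_1$ share their $\alpha_2$-stable part and have independent $\alpha_1$-stable parts. At every traffic intensity below one, the queue is then asymptotically empty with probability $1/2$ and otherwise has length of order $t^{\alpha_2^2/\alpha_1}$. At traffic intensity one, the diffusive limit of the one-clock queue persists if and only if $\alpha_1>2\alpha_2$.
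\end{abstract}
\maketitle

\section{Introduction}
In the Erlang queue, customers arrive at the points of a Poisson process $N_1$ of rate $\lambda$, and each brings $k$ phases of work. One phase is removed at each point of an independent Poisson process $N_2$ of rate $k\mu$, provided the system is not empty. The number of phases in the system has a steady state exactly when the traffic intensity $\lambda/\mu$ is less than one. For its transient distribution, see Luchak (1958) and Griffiths {\it et al.} (2006).

Long memory is usually brought into such queues by a random clock. Cahoy {\it et al.} (2015) time-changed the $M/M/1$ queue by an inverse stable subordinator, and Ascione {\it et al.} (2020) did so for the Erlang queue. Pote and Kataria (2025) used the inverse of a mixed stable subordinator, which is a sum of two independent stable subordinators. In all these models a single clock drives both the arrivals and the services. Thus, the classical steady state is preserved, but the inter-arrival and inter-phase times need not be independent, as the last two papers point out.

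At the other extreme, Butt {\it et al.} (2023) gave independent inverse stable clocks to the arrivals and the services. For equal indices $\alpha$, they showed that the queue length lives on the scale $t^\alpha$ at every traffic intensity. This model, known as the restless queue, is studied further by Georgiou {\it et al.} (2025) and Ascione and Caputo (2026).

This raises the question of how much dependence between the clocks is needed to keep the steady state. Let $(D_1,D_2)$ be a bivariate subordinator with strictly increasing components, let $Y_1,Y_2$ be their inverses, and put
\begin{equation}\label{model}
X(t)=kN_1(Y_1(t))-N_2(Y_2(t)),\qquad \cL(t)=X(t)-\inf_{0\le s\le t}X(s).
\end{equation}
This contains both families of models. Multivariate subordinators are treated in Barndorff-Nielsen {\it et al.} (2001), and time-changes by their inverses in Beghin {\it et al.} (2020). Clocks with a common part and individual parts are used in finance (see Semeraro (2008)). The two summands of a mixed stable subordinator suggest such a splitting.

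In this paper, we answer the question for the whole class \eqref{model}, with no assumption on the tails. Let $m_i=\E D_i(1)$, and suppose that $D_1$ and $D_2$ are not identical.
\begin{enumerate}
\item If $m_1$ and $m_2$ are finite, the queue has the same limit as for independent clocks. If either is infinite, then $\sup_{n\ge1}\Pr(\cL(t)=n)\to0$ (Theorem \ref{main}).
\item If $m_2=\infty$, the waiting times are not tight at any traffic intensity (Theorem \ref{wait}).
\end{enumerate}
So, for clocks with infinite mean, the one-clock queues are the only members of the class that have a non-trivial steady state. The mechanism applies to any Markov chain whose transitions are shared among distinct clocks with infinite mean (Theorem \ref{chain}).

We also determine what replaces the steady state when the clocks agree to first order. Suppose that $D_2(u)$ and the lag $D_1(u)-D_2(u)$ have a joint stable limit on the scales $u^{1/\alpha}$ and $u^\theta$, where $0<\alpha<1$ and $\theta<1/\alpha$. Then $Y_1(t)=Y_2(t)$ with probability tending to one. Nevertheless, for $\lambda<\mu$, the sign of the lag decides whether the queue is empty or has length of order $t^{\alpha^2\theta}$ (Theorem \ref{sub}). For $\lambda=\mu$, there is a transition at $\alpha\theta=1/2$ (Theorem \ref{crit}). For instance, postponing the arrivals of the mixed time-changed Erlang queue by an arbitrarily small drift sends its length to infinity in probability.

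Some of the ideas used have precedents. For finite and unequal means, the asymptotic independence in Proposition \ref{indep} is of the kind proved for regenerative processes by Jacobovic and Kella (2019). We cover equal means as well, using the planar renewal theorem. The backward representation of the queue is due to Loynes (1962). Lemma \ref{ER} is an increment law in the manner of Erd\H{o}s and R\'enyi (1970) and Hawkes (1971).

Section 2 contains the required facts on subordinators and renewal processes. In Section 3, we first treat the state probabilities and waiting times for general clocks. Then, we turn to nearly synchronous clocks and apply the results to mixed stable ones.

\section{Preliminaries}
We write $\Rightarrow$ for convergence in distribution and $\|\cdot\|$ for the total variation norm. An event holds with high probability if its probability tends to one. The symbols $O_P$ and $o_P$ denote orders in probability.

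\subsection{Multivariate subordinators and their inverse}
A $d$-variate subordinator $D=(D_1,\dots,D_d)$ is a L\'evy process with non-decreasing components. Throughout, every component is assumed to be strictly increasing. We put
\[
\E e^{-zD_i(u)}=e^{-u\phi_i(z)},\quad m_i=\E D_i(1)\in(0,\infty],\quad Y_i(t)=\inf\{u\geq0:D_i(u)>t\}.
\]
The clock $Y_i$ is continuous, vanishes on $(-\infty,0]$ and satisfies $Y_i(D_i(u))=u$. We call $u$ the operational time. The notation $D_i=D_j$ means that the paths agree almost surely, and $D_i\ne D_j$ is its negation.

The lag $\Delta=D_1-D_2$ is a L\'evy process. Let $\Gamma_l$ be a sum of $l$ independent unit exponential variables, independent of everything else. If $D_1\ne D_2$, then for every $K>0$,
\begin{equation}\label{conc}
\lim_{u\to\infty}\Pr(|\Delta(u)|\le K)=0,\qquad \lim_{l\to\infty}\sup_{x}\Pr(|\Delta(\Gamma_l)-x|\le K)=0.
\end{equation}
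This is clear if $\Delta$ is a non-zero drift. Otherwise, it holds because the concentration function of a non-degenerate random walk tends to zero (see Petrov (1995)).

Markov's inequality gives
\begin{equation}\label{chernoff}
\Pr(D_i(u)\le x)\le e^{1-u\phi_i(1/x)},\quad x>0.
\end{equation}

\begin{lemma}\label{window}
For $0<r<1$ and $x,v_0>0$,
\[
\Pr\Big(\inf_{v\ge v_0}\big(D_i(v)-D_i(rv)\big)\le x\Big)\le\sum_{j=0}^\infty\exp\big(1-(1-\sqrt r)r^{-j/2}v_0\phi_i(1/x)\big).
\]
For fixed $r$, the right side tends to zero as $v_0\phi_i(1/x)\to\infty$.
\end{lemma}
\begin{proof}
Each interval $[rv,v]$, $v\ge v_0$, contains one of the intervals $[v_0r^{-(j-1)/2},v_0r^{-j/2}]$, $j\ge0$. Apply \eqref{chernoff} to these and sum over $j$.
\end{proof}

\subsection{Renewal streams}
Let $N_1,\dots,N_d$ be independent Poisson processes with rates $\lambda_1,\dots,\lambda_d>0$, independent of $D$. The stream $\cE_i$ consists of the times $D_i(u)$, where $u$ runs over the points of $N_i$. We write $\cE_i(B)$ for its number of points in $B$, so that $\cE_i(0,t]=N_i(Y_i(t))$.

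The stream $\cE_i$ is a renewal process whose gaps are distributed as $D_i(\Gamma_1/\lambda_i)$, with mean $m_i/\lambda_i$ (see Meerschaert {\it et al.} (2011)). As the components are strictly increasing, conditioning on $D$ shows that the gaps have no atoms and that two streams have almost surely no common point.

Let $V_i(B)=\E\,\cE_i(B)$. We use the following forms of the renewal theorem. For (R1) and (R2) see Asmussen (2003), and for (R3) see Port and Stone (1969) or Revuz (1984), Chapter 5.
\begin{enumerate}
\item[(R1)] For each $K$, the function $x\mapsto V_i([x-K,x+K])$ is bounded. If $m_i=\infty$, it tends to zero as $|x|\to\infty$.
\item[(R2)] If $m_i<\infty$, then $\cE_i-t$ converges in distribution, as $t\to\infty$, to the stationary renewal process $\cE_i^*$ on $\mathbb R$ with the same gap law. In particular, the distances from $t$ to the neighbouring points of $\cE_i$ are tight.
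\item[(R3)] Consider a transient random walk on $\mathbb R^2$ whose step law is not carried by a line through the origin. For bounded $B$, the expected number of its visits to $x+B$ tends to zero as $|x|\to\infty$.
\end{enumerate}

\subsection{Time reversal}
Let $d=2$ and $U=(D_1,D_2,N_1,N_2)$. Let $F_t$ be the event that a single jump takes both $D_1$ and $D_2$ over $t$, that is, there is a $\tau$ with $D_i(\tau-)\le t<D_i(\tau)$ for $i=1,2$. On $F_t$ we have $Y_1(t)=Y_2(t)=\tau$.

\begin{lemma}\label{rev}
Under $\Pr(\,\cdot\cap F_t)$, the killed paths $(U(v))_{0\le v<\tau}$ and $(U(\tau-)-U((\tau-v)-))_{0\le v<\tau}$ have the same law.
\end{lemma}
\begin{proof}
Let $\Pi$ be the L\'evy measure of $D$, and put
\[
\psi(x_1,x_2)=\mathbf 1\{x_1\le t,\,x_2\le t\}\,\Pi((t-x_1,\infty)\times(t-x_2,\infty)).
\]
For a non-negative functional $f$, the compensation formula gives
\[
\E\big[f((U(v))_{v<\tau});F_t\big]=\int_0^\infty\E\big[f((U(v))_{v<u})\,\psi(D(u))\big]\,\mathrm du.
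\]
Reversal at a fixed time $u$ preserves the law of a L\'evy process (see Bertoin (1996), Lemma II.2). It also preserves the end point $D(u)$. Thus, the right side is unchanged by reversal.
\end{proof}

\section{Erlang Queue with Two Clocks}
For $d=2$, $\lambda_1=\lambda$ and $\lambda_2=k\mu$, we call the process $\cL$ in \eqref{model} the Erlang queue with two clocks. It starts empty and gains $k$ phases at each point of $\cE_1$. At each point of $\cE_2$, it loses one phase if it is not empty. A point of $\cE_2$ that finds it empty is lost. Its state probabilities are $p_n(t)=\Pr(\cL(t)=n)$, $n\ge0$. By \eqref{model},
\begin{equation}\label{loynes}
\cL(t)=\sup_{0\le s\le t}\big(k\cE_1(t-s,t]-\cE_2(t-s,t]\big).
\end{equation}

\begin{remark}
If $D_1=D_2$ is mixed stable, $\cL$ is the queue length process of Pote and Kataria (2025). If $D_1$ and $D_2$ are independent stable subordinators and $k=1$, it is the restless queue of Butt {\it et al.} (2023).
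\end{remark}

We begin with two results that hold for any number of clocks.

\begin{proposition}\label{seg}
Let $D_1,\dots,D_d$ be pairwise distinct, and let at most one of them have finite mean. Then, for each fixed $n$, the last $n$ points of $\cE_1\cup\dots\cup\cE_d$ in $[0,t]$ belong to the same stream with high probability as $t\to\infty$.
\end{proposition}
\begin{proof}
Let $g_i(t)$ be the last point of $\cE_i$ in $[0,t]$, or $0$ if there is none. By (R1) and (R2), the age $t-g_i(t)$ tends to infinity in probability if $m_i=\infty$, and it is tight otherwise. We first show that
\begin{equation}\label{apart}
|g_i(t)-g_j(t)|\to\infty\ \text{ in probability},\quad i\ne j.
\end{equation}
Take $i=1$ and $j=2$. If one of the two means is finite, \eqref{apart} follows from the behaviour of the ages. So, let $m_1=m_2=\infty$.

Fix $l$. Let $\tilde\cE_i$ and $\tilde g_i$ be built from the increments of $D$ and $N_i$ after the operational time $\Gamma_l$. The pair $(\tilde\cE_1,\tilde\cE_2)$ has the law of $(\cE_1,\cE_2)$ and is independent of $D(\Gamma_l)$. The part of $\cE_i$ after $D_i(\Gamma_l)$ is $D_i(\Gamma_l)+\tilde\cE_i$. With high probability, $0<\tilde g_i(t)\le t-D_i(\Gamma_l)$ for $i=1,2$. On this event $g_i(t)=D_i(\Gamma_l)+\tilde g_i(t)$, and hence
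\[
g_1(t)-g_2(t)=\Delta(\Gamma_l)+\big(\tilde g_1(t)-\tilde g_2(t)\big).
\]
The two summands are independent. Thus,
\[
\limsup_{t\to\infty}\Pr(|g_1(t)-g_2(t)|\le K)\le\sup_x\Pr(|\Delta(\Gamma_l)-x|\le K).
\]
On letting $l\to\infty$ and using \eqref{conc}, we get \eqref{apart}.

Next, the event $\{\cE_i(0,t]=j\}$ is invariant under permutations of the first $j$ gaps of $\cE_i$. Since $\cE_i(0,t]\to\infty$, the distance between $g_i(t)$ and the $n$th last point of $\cE_i$ in $[0,t]$ converges in distribution to a sum of $n-1$ gaps. In particular, it is tight for every $i$. Together with \eqref{apart}, this gives the assertion.
\end{proof}

\begin{theorem}\label{chain}
Let the clocks be as in Proposition \ref{seg}, and let $P_1,\dots,P_d$ be Markov kernels on a measurable space. Let $\cX$ start from a fixed state and, given the clocks and the Poisson processes, make a transition according to $P_i$ at each point of $\cE_i$. Denote by $\iota(t)$ the index of the stream that has the last point in $[0,t]$, and put $\pi_{i,t}=\Pr(\cX(t)\in\cdot\,,\iota(t)=i)$. Then,
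\[
\lim_{t\to\infty}\|\pi_{i,t}P_i-\pi_{i,t}\|=0,\quad 1\le i\le d.
\]
\end{theorem}
\begin{proof}
Fix $i$ and $K>0$. On $\{Y_i(t)>K\}$, put $s=D_i(Y_i(t)-K)$ and $\eta=N_i(Y_i(t))-N_i(Y_i(t)-K)$. Let $A$ be the event that $Y_i(t)>K$ and no stream other than $\cE_i$ has a point in $[s,t]$.

Condition on $D$, on the other Poisson processes, on $N_i$ up to $Y_i(t)-K$, and on $\cX$ up to time $s$. These determine $A$, while $\eta$ has the Poisson law $(q_l)_{l\geq0}$ with mean $\lambda_iK$. Hence,
\[
\pi'\coloneqq\Pr(\cX(t)\in\cdot\,,A)=\sum_{l=0}^\infty q_l\,\nu P_i^l,\quad\text{where }\nu=\Pr(\cX(s)\in\cdot\,,A).
\]
With $q_{-1}=0$, the unimodality of the Poisson law gives
\[
\|\pi'P_i-\pi'\|\le\sum_{l=0}^\infty|q_l-q_{l-1}|=2\max_lq_l.
\]

On $A\setminus\{\iota(t)=i\}$ we have $\eta=0$. On $\{\iota(t)=i\}\setminus A$, for any $n$, either $Y_i(t)\le K$, or $\eta\ge n$, or the event in Proposition \ref{seg} fails. So, the probability of $\{\iota(t)=i\}\setminus A$ tends to zero. Therefore,
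\[
\limsup_{t\to\infty}\|\pi_{i,t}P_i-\pi_{i,t}\|\le2\max_lq_l+2q_0,
\]
and the right side tends to zero as $K\to\infty$.
\end{proof}

\begin{remark}
Let the state space be finite, and let each $P_i$ have a unique invariant law $\pi_i$. Then, the law of $\cX(t)$ is $\sum_i\Pr(\iota(t)=i)\pi_i+o(1)$. For a single common clock, it converges instead to an invariant law of the generator $\sum_i\lambda_i(P_i-I)$.
\end{remark}

When both means are finite, distinct clocks decouple in a different way.

\begin{proposition}\label{indep}
Let $D_1\ne D_2$ and $m_1,m_2<\infty$. Then, as $t\to\infty$, the restrictions of $\cE_1-t$ and $\cE_2-t$ to $(-\infty,0)$ converge jointly to those of independent copies of $\cE_1^*$ and $\cE_2^*$.
\end{proposition}
\begin{proof}
Let $S_n=(S_n^1,S_n^2)$ be the value of $D$ at the $n$th point of $N_1+N_2$. This is a transient random walk, and it is not carried by the diagonal. For each $K$, the probability that it visits $[t-K,t+K]^2$ tends to zero. Indeed, this is clear if the walk lies on another line through the origin, and otherwise it follows from (R3).

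Let $n(t)$ be the first $n$ with $\max_iS_n^i>t$. The excess $\max_iS_{n(t)}^i-t$ is the overshoot of one of the two coordinates, so it is tight. It follows that
\begin{equation}\label{behind}
t-\min_iS^i_{n(t)}\to\infty\ \text{ in probability}.
\end{equation}

Let $f_1,f_2$ be bounded continuous functions of point configurations that depend only on a compact part of $(-\infty,0)$, with $\E f_i(\cE_i^*)=0$. On $\{S^1_{n(t)}>t\}$, the variable $f_1(\cE_1-t)$ is determined at step $n(t)$. By the strong Markov property, $\cE_2$ continues from $S^2_{n(t)}$ as a new renewal process. Thus, by \eqref{behind} and (R2), the conditional expectation of $f_2(\cE_2-t)$ tends to zero in probability on this event. On the complementary event, the same holds with the indices interchanged. Hence, $\E[f_1(\cE_1-t)f_2(\cE_2-t)]\to0$. As the marginals converge by (R2), the joint limit is their product.
\end{proof}

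We can now identify the limits of the state probabilities.

\begin{theorem}\label{main}
Let $(D_1,D_2)$ be any bivariate subordinator with strictly increasing components.
\begin{enumerate}
\item[(i)] Let $D_1=D_2$. If $\lambda<\mu$, then $\cL(t)$ converges in distribution to the steady state of the ordinary Erlang queue. Otherwise, it tends to infinity in probability.
\item[(ii)] Let $D_1\ne D_2$ and $m_1,m_2<\infty$. If $\lambda/m_1<\mu/m_2$, then
\[
\cL(t)\Rightarrow\cL^*\coloneqq\sup_{s\ge0}\big(k\cE_1^*(-s,0]-\cE_2^*(-s,0]\big)<\infty,
\]
where $\cE_1^*$ and $\cE_2^*$ are independent. Otherwise, $\cL(t)\to\infty$ in probability.
\item[(iii)] Let $D_1\ne D_2$ and $\max(m_1,m_2)=\infty$. Then, for all $\lambda,\mu>0$,
\[
\lim_{t\to\infty}\sup_{n\ge1}p_n(t)=0.
\]
\end{enumerate}
In particular, $\lim_{t\to\infty}p_n(t)$ exists for every $n\ge1$. Unless $D_1=D_2$, it equals the limit for independent clocks with the same marginal laws.
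\end{theorem}
\begin{proof}
(i) Here, $\cL$ is the ordinary Erlang queue evaluated at the independent time $Y_1(t)$, which tends to infinity.

(ii) Let $\cL_R(t)$ and $\cL_R^*$ be obtained by restricting the suprema in \eqref{loynes} and in $\cL^*$ to $s\le R$. Almost surely, $\cE_1^*$ and $\cE_2^*$ have no common point and no point at $0$ or $-R$. So, Proposition \ref{indep} and (R2) give $\cL_R(t)\Rightarrow\cL_R^*$.

Suppose that $\lambda/m_1<\mu/m_2$, and choose $b$ with $k\lambda/m_1<b<k\mu/m_2$. By the strong law, $\cL^*<\infty$. If $\cL(t)\ne\cL_R(t)$, then for some $s\in[R,t]$,
\begin{equation}\label{bad}
k\cE_1(t-s,t]>bs\quad\text{or}\quad\cE_2(t-s,t]<bs.
\end{equation}
Each alternative involves only one stream. We may realise $\cE_i$ as the points of $\cE_i^*$ after its first positive point $\vartheta$, shifted by $-\vartheta$. On $\{\vartheta\le K\}$, for $K\le s\le t$,
\[
\cE_i^*(t-s+K,t]\le\cE_i(t-s,t]\le\cE_i^*(t-s,t+K].
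\]
By stationarity and the strong law, the probability that \eqref{bad} holds for some $s\in[R,t]$ tends to zero as $R\to\infty$, uniformly in $t$. Thus, $\cL(t)\Rightarrow\cL^*$.

Now let $\lambda/m_1\ge\mu/m_2$. Denote the negative points of $\cE_1^*$ by $-a_1>-a_2>\cdots$, and those of $\cE_2^*$ by $-s_1>-s_2>\cdots$. We have $\cL^*\ge j$ if $s_{kn-j+1}>a_n$ for some $n\geq j$. The sequence $s_{kn-j+1}-a_n$, $n\geq j$, is a non-degenerate random walk with drift $m_2/\mu-m_1/\lambda\ge0$, so it is unbounded above. Hence, $\cL_R^*\uparrow\infty$. As $\cL(t)\ge\cL_R(t)$, we get $\cL(t)\to\infty$ in probability.

(iii) Apply Theorem \ref{chain} with the transitions $P_1:n\mapsto n+k$ and $P_2:n\mapsto(n-1)^+$. We have
\begin{align}
\pi_{1,t}(\{n\})&\le(\pi_{1,t}-\pi_{1,t}P_1)(\{0,\dots,n\}),\quad n\ge0,\label{pi1}\\
\pi_{2,t}(\{n\})&=(\pi_{2,t}P_2-\pi_{2,t})(\{0,\dots,n-1\}),\quad n\ge1.\nonumber
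\end{align}
The right sides tend to zero uniformly in $n$, and $p_n(t)=\pi_{1,t}(\{n\})+\pi_{2,t}(\{n\})$ for $n\ge1$.

For the last assertion, note that independent components coincide only if both are the same deterministic drift. Thus, if $D_1\neq D_2$, the independent pair with the same marginals falls under the same case, (ii) or (iii).
\end{proof}

\begin{remark}
If a component has infinite mean, then $\cL(t)$ converges to a probability law other than the unit mass at $0$ if and only if $D_1=D_2$ and $\lambda<\mu$. Part (iii) does not say how the mass divides between $0$ and $\infty$. This does depend on the joint law of the clocks (see Theorem \ref{sub}).
\end{remark}

\subsection{Waiting times}
Let the customers be served in order of arrival. Denote by $u_n$ the $n$th point of $N_1$, by $A_n=D_1(u_n)$ the $n$th arrival time, and by $W_n$ the time that the $n$th customer spends in the system.

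\begin{lemma}\label{pairs}
Let $D_1\ne D_2$ and $m_1=m_2=\infty$. For each $K$, the proportion of $A_1,\dots,A_n$ lying within distance $K$ of a point of $\cE_2$ tends to zero in probability.
\end{lemma}
\begin{proof}
Consider the pairs $(u,w)$, with $u$ a point of $N_1$ and $w$ a point of $N_2$, such that $\min(u,w)\le T$ and $|D_1(u)-D_2(w)|\le K$. On applying the Markov property at the earlier of the two operational times, we find that their expected number is
\[
\int_0^T\E\Big[\lambda_1V_2\big(\Delta(u)+[-K,K]\big)+\lambda_2V_1\big(-\Delta(u)+[-K,K]\big)\Big]\mathrm du.
\]
By \eqref{conc} and (R1), the integrand is bounded and tends to zero. So, the integral is $o(T)$. It remains to take $T=2n/\lambda_1$, since $u_n\le T$ with high probability.
\end{proof}

\begin{theorem}\label{wait}
Let $m_2=\infty$. Then, $\{W_n\}_{n\ge1}$ is tight if and only if $D_1=D_2$ and $\lambda<\mu$. If $D_1\ne D_2$, then for all $\lambda,\mu,K>0$,
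\begin{equation}\label{cesaro}
\lim_{n\to\infty}\frac1n\sum_{j=1}^n\Pr(W_j\le K)=0.
\end{equation}
\end{theorem}
\begin{proof}
If $D_1=D_2$, then $W_n$ is distributed as $D_1(\omega_n)$. Here, $\omega_n$ is the time spent in the ordinary Erlang queue by its $n$th customer, and it is independent of $D_1$. So, $\{W_n\}$ is tight if and only if $\{\omega_n\}$ is, that is, if and only if $\lambda<\mu$.

Let $D_1\ne D_2$. Departures occur at points of $\cE_2$. Thus, for $m_1=\infty$, \eqref{cesaro} follows from Lemma \ref{pairs}. For $m_1<\infty$, the number of $j\le n$ with $W_j\le K$ is at most $\cE_2(0,A_n+K]$. This is almost surely $o(n)$, because $A_n=O(n)$ and $m_2=\infty$. So, \eqref{cesaro} holds in both cases, and it excludes tightness.
\end{proof}

\begin{remark}
The same argument applies to networks. Consider an open Jackson network with one external stream, driven by $D_0$, in which station $j$ can complete a service only at the points of a stream driven by $D_j$. Suppose that the $D_j$ form a multivariate subordinator, that all means are infinite, and that a customer's route contains station $j$ with probability $q_j>0$. If $D_j\ne D_0$, Lemma \ref{pairs} bounds the upper limit of the averages in \eqref{cesaro} by $1-q_j$, for every $K$. Hence, the times spent in the network can be tight only if all the clocks coincide.
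\end{remark}

\subsection{Queue length for nearly synchronous clocks}
We now suppose that the clocks agree to first order, in the following sense.
\begin{enumerate}
\item[(H)] There are $0<\alpha<1$, $0<\theta<1/\alpha$, $c>0$ and a L\'evy process $(C,Z)$, with $\E e^{-zC(1)}=e^{-cz^\alpha}$ and $Z\not\equiv0$, such that
\[
\big(T^{-1/\alpha}D_2(T),T^{-\theta}\Delta(T)\big)\Rightarrow(C(1),Z(1)),\quad T\to\infty.
\]
\end{enumerate}
The processes $C$ and $Z$ may be dependent. Under (H), $\phi_i(z)\sim cz^\alpha$ as $z\to0$, for $i=1,2$. Also, $Z$ is strictly stable or a non-zero drift, so $\Pr(Z(u)=0)=0$ for $u>0$. Let $Y$ be the inverse of $C$, and put
\[
\sigma=Y(1),\qquad\zeta=Z(\sigma-),\qquad\zeta^*=\sup_{u<\sigma}Z(u).
\]
Almost surely, $C(\sigma-)<1<C(\sigma)$ (see Bertoin (1996), Chapter III). The compensation formula then gives $\Pr(\zeta=0)=0$.

We will use the scales
\[
T=t^\alpha,\qquad h=T^{\alpha\theta}=t^{\alpha^2\theta}.
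\]
Note that $h=o(T)$ and $h^{1/\alpha}=T^\theta=o(t)$. For L\'evy processes, convergence at time one implies convergence in the Skorokhod $J_1$ topology (see Jacod and Shiryaev (2003), Corollary VII.3.6). Thus,
\begin{equation}\label{J1}
\big(t^{-1}D_1(T\cdot),\,t^{-1}D_2(T\cdot),\,T^{-\theta}\Delta(T\cdot)\big)\Rightarrow(C,C,Z).
\end{equation}
Since $C$ jumps strictly across $1$, the event $F_t$ of Lemma \ref{rev} holds with high probability. Moreover, jointly with \eqref{J1},
\begin{equation}\label{passage}
\Big(\frac\tau T,\,\frac{\Delta(\tau-)}{T^\theta},\,\sup_{u<\tau}\frac{\Delta(u)}{T^\theta}\Big)\Rightarrow(\sigma,\zeta,\zeta^*),\qquad\sup_{u<\tau}|\Delta(u)|=O_P(T^\theta),
\end{equation}
and $T^{-1}(Y_1(t\cdot),Y_2(t\cdot))\Rightarrow(Y,Y)$ in the locally uniform topology.

\begin{theorem}\label{sub}
Assume (H) and $\lambda<\mu$. Let $Y'$ be a copy of $Y$ that is independent of $(C,Z)$, and put
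\[
M=\sup_{s\ge0}\big(\lambda Y'(s+1)-\mu Y'(s)\big).
\]
Then, $0<M<\infty$ almost surely and, as $t\to\infty$,
\[
\frac{\cL(t)}{t^{\alpha^2\theta}}\Rightarrow k(\zeta^+)^\alpha M,\qquad p_0(t)\to\Pr(\zeta<0).
\]
In particular, the limit of $p_0(t)$ is the same for all $k$ and all $\lambda<\mu$.
\end{theorem}
\begin{proof}
{\it Step 1: reversal.} On $F_t$, the points of both streams in $[0,t]$ are those with operational time less than $\tau$. By \eqref{loynes}, $\cL(t)$ is the positive part of the maximum, over the points $u<\tau$ of $N_1$, of
\[
kN_1[u,\tau)-\#\{w<\tau:\ w\text{ is a point of }N_2,\ D_2(w)>D_1(u)\}.
\]
Let a hat denote the reversed path in Lemma \ref{rev}, and put $v=\tau-u$ and $w'=\tau-w$. Almost surely, $D$ is continuous at the Poisson points. So, $D_2(w)>D_1(u)$ is equivalent to $\hat D_2(w')<\hat D_1(v)-\hat\Delta(\tau-)$. The right side of this inequality is less than $\hat D_2(\tau-)$. Therefore, by Lemma \ref{rev}, $\cL(t)$ has on $F_t$ the same law as
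\begin{equation}\label{Lhat}
\hat\cL=\sup_{0\le v<\tau}\big(kN_1(v)-N_2(w(v))\big)^+,
\end{equation}
where
\[
w(v)=Y_2\big(D_1(v)-\Delta(\tau-)\big)=Y_2\big(D_2(v)-\ell(v)\big),\qquad\ell(v)=\Delta(\tau-)-\Delta(v).
\]
The supremum may be taken over all $v$, and not only over the points of $N_1$, because $w(\cdot)$ is non-decreasing. From now on, we work with $\hat\cL$.

{\it Step 2: localisation.} Fix $r\in(\lambda/\mu,1)$ and $\eps>0$. By \eqref{passage}, there is a $\Lambda$ such that, for large $t$, $\sup_{v<\tau}|\ell(v)|\le\Lambda T^\theta$ with probability at least $1-\eps$. As $h\phi_2(1/(\Lambda T^\theta))\to c\Lambda^{-\alpha}$, Lemma \ref{window} gives an $R$ such that, for large $t$,
\[
D_2(v)-D_2(rv)>\Lambda T^\theta\quad\text{for all }v\ge Rh
\]
with probability at least $1-\eps$. On these two events, $w(v)\ge rv$ for $Rh\le v<\tau$. By the strong law, $kN_1(v)<N_2(rv)$ for all large $v$. Let $\hat\cL_R$ denote \eqref{Lhat} restricted to $v\le Rh$. We have shown that
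\begin{equation}\label{local}
\lim_{R\to\infty}\limsup_{t\to\infty}\Pr(\hat\cL\ne\hat\cL_R,\,F_t)=0.
\end{equation}

{\it Step 3: the limit.} By (H), $T^{-\theta}D_2(h\cdot)\Rightarrow C'$, where $C'$ is a copy of $C$. This holds jointly with \eqref{J1}, and $C'$ is independent of $(C,Z)$. Indeed, on compact intervals and for large $t$, the process $D_2(h\cdot)$ depends only on the increments of $D$ before the operational time $\sqrt{hT}$. Removing these increments changes the left side of \eqref{J1} by $o_P(1)$, uniformly.

Let $Y'$ be the inverse of $C'$. It is continuous, so $h^{-1}Y_2(T^\theta\cdot)\Rightarrow Y'$ locally uniformly. Also,
\begin{equation}\label{lagconst}
\sup_{v\le Rh}|\ell(v)-\Delta(\tau-)|=O_P(h^\theta)=o_P(T^\theta).
\end{equation}
Hence, $h^{-1}w(h\cdot)\Rightarrow Y'(C'(\cdot)-\zeta)$ in the $J_1$ topology on $[0,R]$. On using the law of large numbers for $N_1$ and $N_2$, we obtain
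\begin{equation}\label{trunc}
h^{-1}\hat\cL_R\Rightarrow k\sup_{0\le v\le R}\big(\lambda v-\mu Y'(C'(v)-\zeta)\big)^+.
\end{equation}

If $\zeta<0$, then $Y'(C'(v)-\zeta)\ge v$ and the right side vanishes. For $z>0$, we have
\begin{equation}\label{Mz}
\sup_{v\ge0}\big(\lambda v-\mu Y'(C'(v)-z)\big)=\sup_{x\ge0}\big(\lambda Y'(x)-\mu Y'(x-z)\big).
\end{equation}
One inequality follows on taking $x=C'(v)$, and the other from $C'(v)\le x$ for $v<Y'(x)$. On the right, it is enough to consider $x\ge z$. So, by self-similarity, \eqref{Mz} is distributed as $z^\alpha M$.

By Lemma \ref{window}, almost surely $C'(v)-C'(rv)>z$ for all large $v$. For such $v$, the term on the left of \eqref{Mz} is at most $(\lambda-r\mu)v<0$. Thus, $M<\infty$. Also, $M\ge\lambda Y'(1)>0$. On letting $R\to\infty$ in \eqref{trunc} and using \eqref{local}, we get the stated limit law.

{\it Step 4: the zero state.} The limit law gives $\limsup p_0(t)\le\Pr(\zeta<0)$. Conversely, consider the event $\{\Delta(\tau-)<-2\eps T^\theta\}$. By \eqref{lagconst}, outside a set of vanishing probability we have on it
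\[
w(v)\ge\max\big(v,Y_2(\eps T^\theta)\big),\quad v\le Rh.
\]
With high probability, $kN_1(y)<N_2(y)$ for all $y\ge Y_2(\eps T^\theta)$. Then, $kN_1(v)\le kN_1(w(v))<N_2(w(v))$ for $v\le Rh$, that is, $\hat\cL_R=0$. By \eqref{passage} and \eqref{local}, $\liminf p_0(t)\ge\Pr(\zeta<-2\eps)$. Finally, let $\eps\to0$.
\end{proof}

At a fixed large time, both clocks are typically at rest, and the state of the queue is decided by the clock that stopped last. The waiting time of a customer is of the order of the lag, whatever its sign.

\begin{proposition}\label{Worder}
Assume (H) and $\lambda<\mu$. Then,
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\Pr\big(K^{-1}n^\theta\le W_n\le Kn^\theta\big)=1.
\]
\end{proposition}
\begin{proof}
In this proof, $u=u_n$ and $h=n^{\alpha\theta}$. Note that $u$ is independent of $D$, and $u/n\to1/\lambda$. The process $v\mapsto n^{-\theta}(D_2(u+hv)-D_2(u))$ converges to a two-sided version $C'$ of $C$. Jointly,
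\[
n^{-\theta}(A_n-D_2(u))=n^{-\theta}\Delta(u)\Rightarrow Z(1/\lambda).
\]
The two limits are independent, because $\Delta(u)-\Delta(u-\sqrt{hn})=o_P(n^\theta)$. Almost surely, $Z(1/\lambda)\neq0$, and so $C'$ jumps strictly across this level. Thus, the probability that $\cE_2$ has a point in $[A_n,A_n+n^\theta/K]$ is small when $K$, and then $n$, are large. This gives the lower bound.

Fix $r\in(\lambda/\mu,1)$. We use (H), \eqref{chernoff}, and Lemma \ref{window} for $D_2$ reversed at $u$. They allow us to choose $\Lambda$ and then $R$ such that, for large $n$, the following hold with probability close to one:
\begin{gather*}
\sup_{v\le u}|\Delta(v)|\le\Lambda n^\theta<D_2(u+Rh)-D_2(u),\\
D_2(u-rv)-D_2(u-v)>\Lambda n^\theta,\quad Rh\le v\le u.
\end{gather*}
On this event, $D_1(u-v)<D_2(u-rv+2Rh)$ for all $0\le v\le u$. By the strong law, with high probability,
\[
N_2(u-rv+2Rh,u+3Rh]\ge kN_1[u-v,u]\quad\text{for all }0\le v\le u.
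\]
So, for each $j\le n$, there are at least $k(n-j+1)$ points of $\cE_2$ in $(A_j,D_2(u+3Rh)]$. This means that customer $n$ has left by the time $D_2(u+3Rh)=A_n+O_P(n^\theta)$.
\end{proof}

\subsection{Critical and overloaded traffic}
For $\lambda=\mu$, the queue is governed by the largest past difference between the clocks. To find this difference, put
\[
H=h(\log T)^{1-\alpha},\qquad\gamma=\frac{1}{c\,\alpha^\alpha}\Big(\frac{1-\alpha\theta}{1-\alpha}\Big)^{1-\alpha}.
\]

\begin{lemma}\label{ER}
Assume (H), and let $a,x>0$, $0\le p<q$ and $i\in\{1,2\}$. Then,
\[
\Pr\big(D_i(u+aH)-D_i(u)\le xT^\theta\text{ for some }u\in[pT,qT]\big)\to
\begin{cases}1,&a<\gamma x^\alpha,\\0,&a>\gamma x^\alpha.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $\xi=D_i(aH)/(xT^\theta)$ and $b=acx^{-\alpha}$. Since $\phi_i(z)\sim cz^\alpha$, we have
\begin{equation}\label{mgf}
\E T^{-z\xi}=T^{-bz^\alpha+o(1)},\quad z>0.
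\end{equation}
We claim that
\begin{equation}\label{small}
\Pr(\xi\le1)=T^{-J(b)+o(1)},\qquad J(b)=\sup_{z>0}(bz^\alpha-z)=(1-\alpha)(\alpha^\alpha b)^{1/(1-\alpha)}.
\end{equation}
The upper bound is Markov's inequality. For the lower bound, choose $z$ such that $y=\alpha bz^{\alpha-1}<1$, and tilt the law of $\xi$ by $T^{-z\xi}$. By Markov's inequality and \eqref{mgf} at points on either side of $z$, we have $\xi\to y$ in probability under the tilted law. Undoing the tilt gives $\Pr(\xi\le1)\ge T^{-bz^\alpha+zy+o(1)}$. On letting $y\uparrow1$, we get \eqref{small}.

The condition $J(b)<1-\alpha\theta$ is equivalent to $a<\gamma x^\alpha$. The interval $[pT,qT]$ contains $T^{1-\alpha\theta+o(1)}$ disjoint intervals of length $aH$, and the increments over them are independent. This gives the first case. In the second case, take $a'\in(\gamma x^\alpha,a)$. Every interval of length $aH$ contains one of length $a'H$ that starts at a multiple of $(a-a')H$. Only $O(T/H)$ of these are relevant, and a union bound with \eqref{small} finishes the argument.
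\end{proof}

\begin{theorem}\label{crit}
Assume (H), and let $B$ be a standard Brownian motion independent of $C$. The following hold as $t\to\infty$.
\begin{enumerate}
\item[(i)] If $\lambda>\mu$, then $t^{-\alpha}\cL(t)\Rightarrow k(\lambda-\mu)\sigma$.
\item[(ii)] If $\lambda=\mu$ and $\alpha\theta<1/2$, then $t^{-\alpha/2}\cL(t)\Rightarrow\sqrt{k(k+1)\lambda}\,|B(\sigma)|$.
\item[(iii)] If $\lambda=\mu$ and $\alpha\theta\ge1/2$, then
\[
\frac{\cL(t)}{t^{\alpha^2\theta}(\alpha\log t)^{1-\alpha}}\Rightarrow k\lambda\gamma(\zeta^*)^\alpha.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The map $f\mapsto f(t)-\inf_{s\le t}f(s)$ is Lipschitz in the uniform norm. By the law of large numbers, $T^{-1}X(t\cdot)\Rightarrow k(\lambda-\mu)Y$ uniformly on $[0,1]$. This gives (i).

Let $\lambda=\mu$, and let $\bar N_i(u)=N_i(u)-\lambda_iu$. Then,
\begin{equation}\label{split}
X=\bar X+k\lambda(Y_1-Y_2),\qquad\bar X=k\bar N_1(Y_1)-\bar N_2(Y_2).
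\end{equation}
The Poisson processes are independent of the clocks. So, by Donsker's theorem,
\begin{equation}\label{donsker}
T^{-1/2}\bar X(t\cdot)\Rightarrow\sqrt{k(k+1)\lambda}\,B(Y(\cdot))
\end{equation}
uniformly on $[0,1]$. We claim that
\begin{equation}\label{G}
H^{-1}\sup_{s\le t}(Y_2(s)-Y_1(s))\Rightarrow\gamma(\zeta^*)^\alpha,\qquad\sup_{s\le t}|Y_2(s)-Y_1(s)|=O_P(H).
\end{equation}

Write $G$ for the first supremum, and work on $F_t$. For $y>0$, consider the condition
\begin{equation}\label{cond}
D_2(u+y)-D_2(u)\le\Delta(u)\quad\text{for some }u\geq0\text{ with }u+y<\tau.
\end{equation}
If $Y_2(s)-Y_1(s)>y$ for some $s\le t$, then $u=Y_1(s)$ satisfies $D_2(u+y)\le s\le D_1(u)$. So, $G>y$ implies \eqref{cond}. Conversely, if \eqref{cond} holds, then $s=D_2(u+y)\le t$ satisfies $Y_2(s)=u+y$ and $Y_1(s)\le u$. So, $G\ge y$.

Take any sequence $t\to\infty$. By Skorokhod's representation, we may assume that \eqref{J1} and the convergence in \eqref{passage} hold almost surely. On passing to a subsequence, we may also assume that the events in Lemma \ref{ER} eventually hold or fail according to their limiting probabilities, for all rational $a,x,p,q$ with $a\ne\gamma x^\alpha$. All parameters below are rational.

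If $x>\zeta^*$, then eventually $\Delta\le xT^\theta$ on $[0,\tau)$. Hence, \eqref{cond} eventually fails for $y=aH$ whenever $a>\gamma x^\alpha$. If $0<x<\zeta^*$, then by right continuity $\inf Z>x$ on a neighbourhood of some interval $[p,q]\subset(0,\sigma)$. So, eventually $\Delta\ge xT^\theta$ on $[pT,qT]$ and $qT+aH<\tau$. Hence, \eqref{cond} eventually holds for $y=aH$ whenever $a<\gamma x^\alpha$. This proves the first part of \eqref{G}. The upper bound with the clocks interchanged gives the second part.

If $\alpha\theta<1/2$, then $H=o(\sqrt T)$, and the second term in \eqref{split} is negligible. As $Y$ is continuous, \eqref{donsker} gives
\[
T^{-1/2}\cL(t)\Rightarrow\sqrt{k(k+1)\lambda}\,\Big(B(\sigma)-\inf_{u\le\sigma}B(u)\Big),
\]
and (ii) follows from L\'evy's identity. If $\alpha\theta\ge1/2$, then $\sqrt T=o(H)$. Since $Y_1(t)=Y_2(t)$ on $F_t$, we have $\cL(t)=k\lambda G+O_P(\sqrt T)$. Now, (iii) follows from \eqref{G}.
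\end{proof}

\begin{remark}
The limits in (i) and (ii) are those of the queue with the single clock $Y_2$, for which the second term in \eqref{split} is absent. If $Z$ is non-increasing, then $\zeta^*=0$, and (iii) gives only an upper bound on the order of $\cL(t)$.
\end{remark}

\subsection{Mixed stable clocks}
Let $0<\alpha_2<\alpha_1<1$ and $c_1,c_2>0$. Let $C$, $E_1$ and $E_2$ be independent stable subordinators with Laplace exponents $c_2z^{\alpha_2}$, $c_1z^{\alpha_1}$ and $c_1z^{\alpha_1}$, respectively. The mixed time-changed Erlang queue of Pote and Kataria (2025) corresponds to $D_1=D_2=C+E_1$. In the next result, each stream has exactly the same law as in that model.

\begin{corollary}\label{mixed}
Let $D_1=C+E_1$ and $D_2=C+E_2$. Take $\alpha=\alpha_2$, $\theta=1/\alpha_1$, $c=c_2$ and $Z=E_1-E_2$ in the definitions of $\sigma,\zeta,\zeta^*,M$ and $\gamma$. Then, $\Pr(Y_1(t)=Y_2(t))\to1$, and
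\begin{align*}
t^{-\alpha_2^2/\alpha_1}\cL(t)&\Rightarrow k(\zeta^+)^{\alpha_2}M,&&\lambda<\mu,\\
t^{-\alpha_2^2/\alpha_1}(\alpha_2\log t)^{\alpha_2-1}\cL(t)&\Rightarrow k\lambda\gamma(\zeta^*)^{\alpha_2},&&\lambda=\mu,\ \alpha_1\le2\alpha_2,\\
t^{-\alpha_2/2}\cL(t)&\Rightarrow\sqrt{k(k+1)\lambda}\,|B(\sigma)|,&&\lambda=\mu,\ \alpha_1>2\alpha_2,\\
t^{-\alpha_2}\cL(t)&\Rightarrow k(\lambda-\mu)\sigma,&&\lambda>\mu.
\end{align*}
The last three limits are almost surely positive. For $\lambda<\mu$, we have $p_0(t)\to1/2$, and $W_n$ is of order $n^{1/\alpha_1}$ in the sense of Proposition \ref{Worder}.
\end{corollary}
\begin{proof}
Assumption (H) holds by self-similarity. The process $Z$ is symmetric, stable and independent of $\sigma$. So, $\Pr(\zeta<0)=1/2$, and $\zeta^*>0$ by symmetry and Blumenthal's zero-one law. Now apply Theorems \ref{sub} and \ref{crit} and Proposition \ref{Worder}.
\end{proof}

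\begin{corollary}
Let $\lambda<\mu$ and $\eps>0$, and let $\sigma$ and $M$ be as in Corollary \ref{mixed}.
\begin{enumerate}
\item[(i)] If $D_2=C+E_1$ and $D_1(u)=D_2(u)+\eps u$, then $t^{-\alpha_2^2}\cL(t)\Rightarrow k(\eps\sigma)^{\alpha_2}M$. In particular, $\cL(t)\to\infty$ in probability.
\item[(ii)] If $D_1=C+E_1$ and $D_2(u)=D_1(u)+\eps u$, then $p_0(t)\to1$.
\end{enumerate}
In both cases, $W_n$ is of order $n$ in the sense of Proposition \ref{Worder}.
\end{corollary}
\begin{proof}
Assumption (H) holds with $\alpha=\alpha_2$ and $\theta=1$. We have $Z(u)=\eps u$ in (i), and $Z(u)=-\eps u$ in (ii). The assertions follow from Theorem \ref{sub} and Proposition \ref{Worder}.
\end{proof}

\begin{remark}
Thus, postponing every arrival of the mixed time-changed Erlang queue in this way makes the queue at time $t$ large, and postponing every potential phase completion makes it empty. For $\eps=0$, the queue length converges to the Erlang steady state and the waiting times are tight.
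\end{remark}

\end{document}
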